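# Critical Amplitudes—Exponential Versus 1/N Horizon Accuracy for Controllable, Invertible Plants with Time-Varying Tracking Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work determines, plant by plant, how fast predictive tracking can improve with the horizon. The plant is smooth and unconstrained, has an invertible state update, and has a controllable linearization at an equilibrium. The cost is quadratic with an input-rate penalty, and its tracking weights may vary in time within an arbitrarily small prescribed range. The *critical amplitude* is the infimum of the reference amplitudes at which two trajectories are optimal. It is positive, and it is finite unless the plant is linear near the equilibrium. Above it, every controller with mean horizon $N$, including adaptive and randomized ones, has a worst-case excess cost of at least $c/N$ per step. If the plant is also globally controllable in a fixed number of steps, with controllable linearizations, the transition is sharp. The best excess cost is then $\Theta(1/N)$ above the critical amplitude and exponentially small below it. Among these plants, exponential accuracy at all amplitudes holds exactly for the linear ones.

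**Index Terms**—Nonlinear Model Predictive Control, Adaptive Horizons, Smoothing, Decay of Sensitivity, Dynamic Regret

## I. Introduction

Model predictive control (MPC) replaces a long task by a sequence of short ones, whose length $N$ sets both effort and accuracy. In linear-quadratic problems the influence of the future decays geometrically, so accuracy $\epsilon$ takes a horizon of order $\log(1/\epsilon)$. Hamzezadeh and Petruska [1] turn this decay into stopping tests read from a Kalman smoother, and use the tests as local indicators for nonlinear plants. This leaves open the question behind any such test: for which plants and references is a logarithmic horizon really enough? Three lines of earlier work bear on it.

*Sensitivity methods* prove exponential decay near a solution that satisfies uniform controllability and second-order conditions [2], [3]. They follow one branch of local solutions. They do not say when distant data can make another branch optimal.

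*Regret methods* compare a controller with the best trajectory in hindsight. Exponential bounds hold for linear plants [4], [5], and for nonlinear plants under regularity assumptions near the optimal trajectory [6]. Plants with an exact linear embedding are treated in [7]. For nonconvex online optimization, a competitive ratio of $1+O(1/N)$ is available [8]. These results do not decide which rate governs a given nonlinear plant.

*Forecast-horizon theory* links the existence of planning horizons to uniqueness of the optimum [9]. Nonuniqueness alone gives no lower bound on cost, because either of two tied trajectories is a correct choice.

The approach here views tracking as projection onto the set of plant trajectories. The link between unique projections and convexity is classical, going back to Bunt and Motzkin [10]. Lemma 3 is a Hilbert-space form of a lemma of Federer [11], proved by an argument in the style of Vlasov [12]. The lower bound uses weakly coupled double wells, as in the anti-integrable limit of Aubry and Abramovici [13]. The new step is to build such a chain from an arbitrary tie of an arbitrary plant, so that it carries a fixed cost across any length of time.

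The main contribution is a lower bound for every smooth, invertible plant that is linearly controllable at an equilibrium and not linear near it. Beyond a finite amplitude $r_*$, no controller with mean horizon $N$ has worst-case excess cost below $c/N$ (Theorems 1 and 3). The second contribution is sharpness under global controllability (Assumption 2). The rate $1/N$ is attained above $r_*$, and the rate is exponential at every amplitude below it (Theorem 2). The third is that, in this subcritical range, the global optimum is computable in time linear in the task length (Corollary 2.1).

All results concern the unconstrained quadratic tracking cost of [1], with time-varying weights. The lower bound uses an arbitrarily small variation of the weights, which the controller may know in advance. It is not proved for exactly constant weights, and the exact rate at $r=r_*$ is not determined.

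Section II states the problem. Section III analyzes the critical amplitude and the range below it, Section IV proves the lower bound, and Section V discusses examples and stopping tests. Readers interested only in horizon selection may begin with Corollary 3.1.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, and $|y|_Q^2=y^\top Qy$. Sequences carry the $\ell^2$ norm $\|\cdot\|$ and the supremum norm $\|\cdot\|_\infty$. Constants $c,C>0$ may change between lines and never depend on the horizon $N$ or the task length $T$.

### A. Model Predictive Control

The plant is $x_{k+1}=g(x_k,u_k)$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. As in [1], the augmented state $\chi_k=(x_k,u_k)\in\mathbb R^\eta$ obeys

$$
\chi_{k+1}=F(\chi_k)+B(u_{k+1}-u_k),\qquad F(x,u)=(g(x,u),u),\qquad B=\begin{bmatrix}0\\ I\end{bmatrix}. \tag{1}
$$

A *trajectory* is a sequence satisfying (1). Finite trajectories are parametrized by their first state and later inputs. The stage cost is

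$$
\ell_k=\tfrac12|\chi_k-z_k|_{Q_k}^2+\tfrac12|u_k-u_{k-1}|_R^2 , \tag{2}
$$

where $R\succ0$ is fixed. The weights $Q_k$ lie in a fixed open ball $\mathcal Q$ of symmetric matrices centered at $\bar Q$, on which $q_1I\preceq Q\preceq q_2I$ with $q_1>0$. The ball may be arbitrarily small. The *data* $(z_k,Q_k)$ have *amplitude* $\|z\|_\infty$ and are *nominal* at times when they equal $(0,\bar Q)$.

A task starts at $\chi_0=0$ and costs $J_T=\sum_{k=1}^T\ell_k$, with minimum $J_T^*$. A controller knows the plant, $T$, and all weights, and may use unlimited memory, computation and randomness. It reads the reference in order. When it chooses $u_k$, it has read up to time $k+N_k$, where $N_k\ge0$ is chosen adaptively and $k+N_k$ is nondecreasing. It has *mean horizon* $N\geq1$ if $\mathbb E\sum_{k=1}^T N_k\le NT$ for all data of the allowed amplitude. The best worst-case excess cost per step is

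$$
E_N(r)=\limsup_{T\to\infty}\ \inf_{\text{mean horizon }N}\ \sup_{\|z\|_\infty\le r,\ Q_k\in\mathcal Q}\ \frac{\mathbb EJ_T-J_T^*}{T}. \tag{3}
$$

**Assumption 1.** The map $g$ is $C^\infty$, $g(0,0)=0$, and $g(\cdot,u)$ is a diffeomorphism for every $u$. The linearization at the origin is controllable.

Under this assumption $F$ is a diffeomorphism, and $(DF(0),B)$ is controllable by the Hautus test. The linearization along any $\eta$-step trajectory near the origin is then controllable. By the implicit function theorem, every small $y$ can be steered to the origin, and reached from it, in $\eta$ steps along a trajectory of size $O(|y|)$. This is called *local steering*.

**Assumption 2.** For some $\nu$, the map from $\nu$-step trajectories to their pairs of endpoints is a submersion onto $\mathbb R^{2\eta}$.

That is, any state can be steered to any other in $\nu$ steps, and every $\nu$-step linearization is controllable. A submersion is open, so bounded pairs of endpoints can be joined by bounded trajectories. The lower bound does not use Assumption 2.

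### B. State Estimation

Data on $\mathbb Z$ are *transient* if $z$ and $(Q_k-\bar Q)_k$ are square summable. Let $\mathcal M\subset\ell^2$ be the set of square-summable trajectories on $\mathbb Z$. The maximum a posteriori smoother that treats $z$ as its measurements minimizes over $\mathcal M$ the cost

$$
J(\chi)=\sum_{k\in\mathbb Z}\ell_k=\tfrac12\|\chi-w\|_H^2+\text{const},\qquad (Hw)_k=Q_kz_k . \tag{4}
$$

Here $H$ is the Hessian of $J$, which is banded, bounded and coercive. Minimizers are thus nearest points of $\mathcal M$ to $w$. Data with more than one minimizer have a *tie*. The *critical amplitude* is

$$
r_*=\inf\{\|z\|_\infty:\ \text{the transient data }(z,Q)\text{ have a tie}\},\qquad \inf\emptyset=\infty .
$$

**Lemma 1.** Let Assumption 1 hold.

(a) Minimizers exist. If transient data converge in $\ell^2$, any corresponding asymptotically minimizing sequence has a subsequence converging in norm to a minimizer. The same holds on every nonempty weakly closed subset of $\mathcal M$.

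(b) Every minimizer has a unique costate sequence $p$ satisfying

$$
p_k=Q_k(\chi_k-z_k)+DF(\chi_k)^\top p_{k+1},\qquad \chi_{k+1}=F(\chi_k)-BR^{-1}B^\top p_{k+1}. \tag{5}
$$

(c) Two distinct minimizers for the same data differ at every time.

*Proof.* (a) The set $\mathcal M$ is weakly closed, the costs converge uniformly on bounded sets, and minimizing sequences are bounded. A weak limit is therefore a minimizer. The distances to $w$ also converge, which makes the convergence strong.

(b) Fix the states at times $\pm t$. For large $t$ the last $\eta$ steps lie near the origin, so the constraints are regular and the Lagrange rule gives (5) on that window. The difference $\pi$ of two costates satisfies $\pi_k=DF^\top\pi_{k+1}$ and $B^\top\pi_{k+1}=0$. Controllability on $\eta$ steps near the origin forces $\pi=0$ there, and invertibility of $DF$ propagates this. The costates are therefore unique and consistent between windows.

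(c) By the same argument, two minimizers that agree on a half-line have equal costates far along it. Equations (5) define a bijection $(\chi_k,p_k)\mapsto(\chi_{k+1},p_{k+1})$, so these minimizers coincide. Now suppose minimizers $a,b$ satisfy $a_k=b_k$. Exchanging their pasts preserves their total cost, so both splices are minimizers. A splice agrees with $a$ on one half-line and with $b$ on the other. Hence $a=b$. ∎

**Lemma 2.** Let Assumption 1 hold and let the amplitude be at most $r>0$. For small $r$, minimizers of $J$ satisfy $\|\chi\|_\infty\le Cr$. If Assumption 2 also holds, then for every $r$ the minimizers of $J$ and $J_T$ are bounded in $\|\cdot\|_\infty$, uniformly in the data and in $T$.

*Proof.* Subtract $\frac12|z_k|_{Q_k}^2$ from $\ell_k$, so that resting at the origin is free. The result is at least $\frac12q_1|\chi_k|^2-q_2r|\chi_k|$. Call $k$ *calm* if $|\chi_k|\le4q_2r/q_1$. Calm times contribute at least $-Cr^2$, and other times at least $\frac14q_1|\chi_k|^2$.

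Calm states can be steered to and from the origin in $\nu$ steps within some radius $r'\ge r$. For small $r$, local steering gives this with $\nu=\eta$ and $r'=O(r)$. Assumption 2 gives a finite $r'$ for every $r$.

Suppose $k$ is not calm. Let $k_1$ be the last calm time before $k$, and let $k_2$ be the first calm time after both $k$ and $k_1+2\nu$. At most $2\nu+1$ times in $(k_1,k_2]$ are calm. A competitor that goes to the origin, waits, and then goes to $\chi_{k_2}$ costs at most $Cr'^2$. Optimality gives $|\chi_k|^2\le Cr'^2$. If $k_2$ does not exist within a finite task, the competitor stays at the origin. ∎

## III. The Critical Amplitude

### A. Ties and Linearity

Uniqueness on an open set of references implies a quantitative growth bound.

**Lemma 3.** Let Assumption 1 hold, fix the weights, and let $a$ be nearest to $w$. Let $s>0$, and suppose nearest points are unique on an open set containing the segment from $w$ to $w_s=w+s(w-a)$. Then, for all $\chi\in\mathcal M$,

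$$
2(1+s)\langle\chi-a,w-a\rangle_H\le\|\chi-a\|_H^2,\qquad J(\chi)-J(a)\ge\frac{s}{2(1+s)}\|\chi-a\|_H^2 . \tag{6}
$$

*Proof.* Use the $H$-norm throughout, and let $d$ be the distance to $\mathcal M$. The case $d(w)=0$ is trivial.

Suppose $y\notin\mathcal M$ has a unique nearest point $a'$, and put $y_t=y+t(y-a')$. By Lemma 1(a), nearest points $a_t$ to $y_t$ tend to $a'$ as $t\downarrow0$. Convexity of the norm gives

$$
d(y_t)-d(y)\ge\|y_t-a_t\|-\|y-a_t\|\ge t\,\frac{\langle y-a',y-a_t\rangle}{\|y-a_t\|}=(1-o(1))\|y_t-y\| . \tag{7}
$$

Apply Ekeland's principle [14] to $-d$ on the closed ball of radius $s\,d(w)$ about $w$. For $0<\epsilon<1$, it gives a point $y$ of the ball such that, for all $y'$ in the ball,

$$
d(y)\ge d(w)+(1-\epsilon)\|y-w\|,\qquad d(y')\le d(y)+(1-\epsilon)\|y'-y\| .
$$

The first inequality implies $\|y-a\|\ge\|w-a\|+(1-\epsilon)\|y-w\|$. Squaring shows that $y$ lies within $O(\sqrt\epsilon)$ of the segment. For small $\epsilon$ its nearest point is therefore unique, and (7) with the second inequality forces $y$ onto the boundary of the ball.

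Letting $\epsilon\to0$ gives $y\to w_s$ and $d(w_s)\ge(1+s)d(w)=\|w_s-a\|$. Thus $a$ is nearest to $w_s$. Expanding $\|\chi-w_s\|^2\ge\|a-w_s\|^2$ gives the first inequality in (6), and (4) gives the second. ∎

**Theorem 1.** Let Assumption 1 hold. Then $r_*>0$, and $r_*<\infty$ unless $g$ is linear near the origin. If Assumption 2 also holds, then $r_*=\infty$ if and only if $g$ is linear.

*Proof.* Let $a,b$ be minimizers at a small amplitude $r$, and put $\delta=b-a$. Both have size $O(r)$ by Lemma 2. For the costate of $a$, (5) gives $B^\top p_{k+1}=O(r)$ and $p_k-DF^\top p_{k+1}=O(r)$. Controllability then gives $\|p\|_\infty=O(r)$. Summation by parts yields

$$
0=J(b)-J(a)=\tfrac12\|\delta\|_H^2+\sum_kp_{k+1}^\top\big(F(b_k)-F(a_k)-DF(a_k)\delta_k\big)\ge(c-Cr)\|\delta\|^2 .
$$

Hence $r_*>0$.

Suppose $r_*=\infty$, and take $Q_k=\bar Q$. Letting $s\to\infty$ in (6) separates every $w\notin\mathcal M$ from $\mathcal M$ by a hyperplane, so $\mathcal M$ is convex. By local steering, every small state occurs at time $0$ in an element of $\mathcal M$. Convex combinations of these elements are trajectories, so $g$ preserves convex combinations near the origin and is linear there. Under Assumption 2 the argument covers all states. Conversely, if $g$ is linear, $\mathcal M$ is a subspace and nearest points are unique. ∎

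### B. Convergence Below the Critical Amplitude

**Lemma 4.** Let Assumptions 1–2 hold and let $r<r_*$. There are $\gamma,C>0$ and $\mu\in(0,1)$ such that, for all transient data of amplitude at most $r$, the minimizer $a$ satisfies

$$
J(\chi)-J(a)\ge\gamma\|\chi-a\|^2\qquad(\chi\in\mathcal M). \tag{8}
$$

If two such data sequences agree on $k\le t$, or on $k\ge t$, their minimizers satisfy $|a_k-b_k|\le C\mu^{|t-k|}$ on that half-line.

*Proof.* The segment of Lemma 3 corresponds to the references $z+s'(z-Q^{-1}Ha)$ with $0\le s'\le s$. By Lemma 2, their amplitudes are at most $r+Cs$. One fixed $s>0$ keeps them below $r_*$, and (8) follows from (6).

Suppose the data agree on $k\le t$; the other case is symmetric. For $k+\nu\le t$, let $\omega_a,\omega_b$ be the restrictions of $a,b$ to $[k,k+\nu]$, in trajectory coordinates. Put $e=|\omega_a-\omega_b|$. We construct connections from $b_k$ to $a_{k+\nu}$ and from $a_k$ to $b_{k+\nu}$ whose total cost exceeds that of $\omega_a,\omega_b$ by at most $Ce^2$.

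If $e$ is bounded away from zero, any bounded connections suffice. For small $e$, Assumption 2 gives a first connection $\omega$ within $Ce$ of $\omega_a$. By Taylor's theorem, $\omega_a+\omega_b-\omega$ has endpoints $(a_k,b_{k+\nu})+O(e^2)$. An $O(e^2)$ correction makes it the second connection, and the first-order changes in cost cancel.

Use these connections to exchange the pasts of $a$ and $b$, and add the two instances of (8). With $S_k=\sum_{i\le k}|a_i-b_i|^2$, this gives

$$
S_k\le C(S_{k+\nu}-S_{k-1}).
$$

The right side is bounded, so $S_t$ is bounded. Also $S_{k-1}\le\frac{C}{1+C}S_{k+\nu}$, and iteration proves the decay. ∎

Let $a^t$ minimize $J$ when the data are kept on $[1,\min(t,T)]$ and made nominal elsewhere.

> **Algorithm 1: Smoother Following**
>
> For $k=0,\nu,2\nu,\dots$:
> 1. Compute $a^{k+N}$.
> 2. Steer from $\chi_k$ to $a^{k+N}_{k+\nu}$ along a $\nu$-step trajectory closest to that segment of $a^{k+N}$.

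**Theorem 2.** Let Assumptions 1–2 hold and let $r<r_*$. Then $E_N(r)\le C\mu^N$.

*Proof.* Let $N$ be large; resting at the origin covers the remaining values after enlarging $C$. For $k\ge\nu$, Algorithm 1 starts its block at $a_k^{k-\nu+N}$. By Lemma 4, this state is within $C\mu^N$ of $a_k^{k+N}$. By Assumption 2, the executed block is within $C\mu^N$ of $a^{k+N}$, and hence of $a^T$. Its total cost thus satisfies $J_T\le J(a^T)+C\mu^NT+C$.

By Lemma 2, the optimum of the finite task extends to an element of $\mathcal M$ at bounded extra cost. Therefore $J(a^T)\le J_T^*+C$. ∎

**Corollary 2.1.** Under the assumptions of Theorem 2, let the data have amplitude at most $r$ and be nominal outside $[1,T]$. For $\epsilon<1/10$, the global minimizer of $J$ can be computed from a cold start, to accuracy $\epsilon$ in $\|\cdot\|_\infty$, in $O(\log\log(1/\epsilon))$ Newton steps. Each is a banded linear solve of size $O(T+\log(1/\epsilon))$.

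*Proof.* The minimizer $a(t)$ for the reference $tz$, $0\le t\le1$, is continuous in $t$ by Lemma 1(a). Comparison with nominal data in Lemma 4 shows that it is $O(\mu^\Lambda)$ outside $(-\Lambda,T+\Lambda)$. Let $G(\zeta,t)=0$ be the Lagrange conditions on that window with zero endpoints. Let $\zeta(t)$ consist of $a(t)$ and its multipliers, which are bounded and continuous by (5) and Assumption 2. Then $\|G(\zeta(t),t)\|_\infty\le C\mu^\Lambda$.

By (8), the Lagrangian Hessian is at least $2\gamma$ on linearized trajectories with zero endpoints. By Assumption 2, each constraint residual can be absorbed in $\nu$ steps, so the constraint Jacobian has a uniformly bounded right inverse. Thus $(\partial_\zeta G)^{-1}$ is uniformly bounded in $\ell^2$. Inverses of uniformly conditioned band matrices have exponentially decaying entries [15], so it is also uniformly bounded in $\ell^\infty$.

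Taylor's theorem now shows that a Newton step reduces a small error $e$ to at most $C(e^2+\mu^\Lambda)$. It also shows that $e'=\|\zeta(t')-\zeta(t)\|_\infty$ satisfies $e'\le C(e'^2+|t'-t|+\mu^\Lambda)$. By continuity, $e'\le2C(|t'-t|+\mu^\Lambda)$ whenever this bound is small. A fixed number of increments of $t$, with one Newton step each, therefore reaches $t=1$. Quadratic convergence finishes the computation, with $\Lambda=O(\log(1/\epsilon))$. ∎

## IV. Supercritical References

This section repeats a tie at regular intervals. Each copy acts as a two-way switch, and the best setting of each switch is made to depend on its neighbor. A small change in a distant reference then decides the best present action.

Assumption 1 holds throughout, and $r>r_*$. Adding a small quadratic polynomial in $\chi_k$ to $\ell_k$ amounts to changing $(z_k,Q_k)$ slightly, up to a constant that cancels in (3). Adding a linear function changes only $z_k$. All perturbations below are small enough to keep the amplitude below $r$ and the weights in $\mathcal Q$.

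### A. Gaps

A *gap* is a trajectory $\chi_0,\dots,\chi_D$ with nominal data. Its cost consists of its $D$ rate terms and its $D-1$ interior tracking terms. Let $U_D(y,y')$ be the least cost of a gap from $y$ to $y'$. Let $V^{\rm out}(y)$ and $V^{\rm in}(y')$ be the corresponding infima over half-infinite trajectories leaving $y$ and arriving at $y'$. These values may be infinite. The symbol $o(1)$ refers to $D\to\infty$, and constants do not depend on $D$.

**Lemma 5.** There is a closed ball $\mathbb B$ about the origin with the following properties for large $D$.

(a) The functions $U_D$ are uniformly bounded in $C^3(\mathbb B\times\mathbb B)$, and $y'\mapsto\nabla_yU_D(y,y')$ is injective on $\mathbb B$ for each $y\in\mathbb B$.

(b) For each $K>0$, uniformly in $y,y'\in\mathbb R^\eta$,
$$U_D(y,y')\ge\min(V^{\rm out}(y),K)+\min(V^{\rm in}(y'),K)-o(1).$$

(c) $U_D(y,y')\to V^{\rm out}(y)+V^{\rm in}(y')$ in $C^2(\mathbb B\times\mathbb B)$.

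*Proof.* (a) Local steering gives $U_D\le C(|y|^2+|y'|^2)$. Optimal gaps therefore have $\ell^2$ norm $O(|y|+|y'|)$. At the zero trajectory, each constraint residual can be absorbed by steering just before or just after it. The constraint Jacobian thus has a uniformly bounded right inverse there and nearby. Consequently the multipliers of optimal gaps are also $O(|y|+|y'|)$ in $\ell^2$. Since the cost is coercive, the Jacobian of the Lagrange conditions at zero has a uniformly bounded inverse.

Derivatives of these conditions of each fixed order are bounded on bounded sets of $\ell^2$, independently of $D$. The implicit function theorem gives a unique optimal gap, with uniform $C^3$ bounds, on a fixed ball of endpoints. Finally, $\nabla_yU_D=DF(y)^\top p_1$. Together with $y$, this vector determines $p_1$, and then $y'$ by (5).

(b) Only gaps of cost at most $2K$ matter. Such a gap has an interior state with $|\chi_k|^2\le CK/D$. Cut it there and complete both halves by local steering, at extra cost $O(K/D)$.

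(c) For endpoints in $\mathbb B$, nearly optimal half-infinite trajectories have bounded cost. Each therefore comes within $O(D^{-1/2})$ of the origin during the $D/3$ steps nearest its endpoint. Joining them through the origin gives the upper bound matching (b). Uniform convergence and the $C^3$ bound imply convergence in $C^2$. ∎

The functions $V^{\rm in},V^{\rm out}$ are minimized at the origin. Shrink $\mathbb B$ so that their Hessians are at least $-\frac12q_1I$ on it, and so that $\eta$-step linearizations inside it are controllable.

### B. Adjustable Switches

A *core* is a trajectory $\omega=(\chi_{-L},\dots,\chi_L)$, with entry $\omega^{\rm in}=\chi_{-L}$ and exit $\omega^{\rm out}=\chi_L$. Its cost $\ell(\omega)$ consists of all its tracking terms and its $2L$ rate terms. For data that are nominal outside $[-L,L]$, minimizing $J$ is equivalent to minimizing

$$
\Theta(\omega)=V^{\rm in}(\omega^{\rm in})+\ell(\omega)+V^{\rm out}(\omega^{\rm out})
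$$

over the manifold of cores. Let $\mathcal P$ be the space of perturbations $P(\omega)=\sum_{|k|\le L}P_k(\chi_k)$, where each $P_k$ is a polynomial of degree at most two, taken modulo constants.

**Lemma 6.** There are $L$ and data of amplitude below $r$, nominal outside $[-L,L]$, for which $\Theta$ has exactly two minimizers $\omega_+,\omega_-$. Both have positive definite Hessians and endpoints in the interior of $\mathbb B$. Continue them as local minimizers of $\Theta+P$. Then the map from $P$ to their four endpoints and their cost difference is a submersion at $P=0$.

*Proof.* **Step 1: a persistent tie.** Take transient data with a tie and amplitude below $r$. By Lemma 1(c), some linear function $\phi$ of $\chi_0$ takes values $\alpha<\beta$ on two minimizers. Add to $J$ the perturbation

$$
t(\phi-\alpha)(\beta-\phi)+h\phi . \tag{9}
$$

Let $J^\le,J^=,J^\ge$ be the least costs subject to $\phi$ being at most, equal to, or at least $(\alpha+\beta)/2$. Fix a small $h_0>0$. At $t=0$ we have $J^\le<J^\ge$ for $h=h_0$, and the reverse for $h=-h_0$. Fix $t>0$ small enough to preserve both inequalities. For every $h$, comparison with the two original minimizers shows that $J^=$ exceeds the minimum by at least $t(\beta-\alpha)^2/4$.

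These strict inequalities survive small $\ell^2$ changes of the data, uniformly in $|h|\le h_0$. By the intermediate value theorem, all nearby data have $J^\le=J^\ge<J^=$, and hence a tie, for some $|h|<h_0$.

Choose nearby data that are nominal outside a finite interval. Their minimizers for $|h|\le h_0$ form a compact subset of $\ell^2$. Choose $L$ beyond that interval so that all these minimizers lie in the interior of $\mathbb B$ for $|k|\ge L-\eta$. This persists under small perturbations by Lemma 1(a).

**Step 2: independent adjustment.** Let $\mathcal O$ be the open set of pairs of cores $(a,b)$ such that their endpoints are interior to $\mathbb B$, $a_k\ne b_k$ for all $k$, and the chord $\delta=(b_k-a_k)_k$ is not tangent to the core manifold at both $a$ and $b$.

Any two distinct minimizers lie in $\mathcal O$. They differ at all times by Lemma 1(c). Moreover, the formula for $\Theta$ is strictly convex on arbitrary sequences with endpoints in $\mathbb B$. Its derivative along the chord therefore cannot vanish at both ends, as it would if the chord were tangent at both minimizers.

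For $(a,b)\in\mathcal O$, the linear map

$$
P\longmapsto\big(dP(a),\ dP(b),\ P(b)-P(a)\big) \tag{10}
$$

is onto, where differentials are taken on the core manifold. Indeed, suppose tangent vectors $\xi,\xi'$ and a scalar $\lambda$ annihilate its range. For a quadratic polynomial,

$$
P_k(b_k)-P_k(a_k)=\tfrac12\big(\nabla P_k(a_k)+\nabla P_k(b_k)\big)^\top\delta_k .
$$

Since $a_k\ne b_k$, the two gradients can be prescribed independently. Hence $\xi=\xi'=-\lambda\delta/2$. The chord condition forces $\lambda=0$, so the annihilator is zero.

**Step 3: nondegeneracy.** Consider triples $(P,a,b)$ in which $(a,b)\in\mathcal O$ are critical points of $\Theta+P$ with equal values. By (10), they form a $C^1$ manifold of dimension $\dim\mathcal P-1$. Project it to $\mathcal P/\mathbb R\phi$, which has the same dimension. By Sard's theorem there are arbitrarily small regular values. By Step 1, each of these contains a perturbation with a tie.

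Suppose a minimizer $a$ of that tie had a Hessian null vector $\xi\ne0$. Pair it with another minimizer $b$. Then $(0,\xi,0)$ would be tangent to the manifold and killed by the projection, contradicting regularity. All minimizers are thus nondegenerate. By compactness there are finitely many.

Choose a new linear function $\phi$ of $\chi_0$ that separates them, with extreme values $\alpha,\beta$, and apply (9) again. To first order, each local minimum changes by the value of (9) at its minimizer. For small $t>0$, some $h=o(t)$ keeps the two extreme minimizers tied and makes all others more costly. By Lemma 1(a), no other minimizer appears.

**Step 4: submersion.** To first order, $P$ moves $\omega_\pm$ by $-(\nabla^2\Theta)^{-1}dP(\omega_\pm)$ and changes their cost difference by $P(\omega_+)-P(\omega_-)$. By (10), these changes are independent and arbitrary. The endpoint map is a submersion at each of the two cores, because their last $\eta$ steps lie in $\mathbb B$. ∎

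### C. Chains of Switches

An *episode* is a gap of length $D'$ followed by $M$ cores separated by gaps of length $D$. Episodes are placed consecutively from time $0$, and the data are nominal afterward.

**Lemma 7.** There are $D,D'$ and $\kappa>0$ with the following property. For every $M\ge3$, any number of episodes fitting in $[0,T]$, and any signs $\theta_i=\pm1$, there are data of amplitude at most $r$ such that:

(a) the weights do not depend on the signs, and $\theta_i$ affects only one reference sample, in the last core of episode $i$;

(b) each trajectory determines guesses $\hat\theta_i=\pm1$, where $\hat\theta_i$ is a fixed function of its first core in episode $i$, and

$$
J_T-J_T^*\ \ge\ \sum_i\Big(2\kappa\,\mathbf 1\{\hat\theta_i\ne\theta_i\}-\frac\kappa4\Big)-C . \tag{11}
$$

*Proof.* **Step 1: separating the gap cost.** Let $o,o'$ be the exit and entry of $\omega_+$ in Lemma 6. On $\mathbb B$, define

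$$
V_D^{\rm out}(y)=U_D(y,o')-V^{\rm in}(o'),\qquad V_D^{\rm in}(y')=U_D(o,y')-V_D^{\rm out}(o).
$$

Then $U_D=V_D^{\rm out}+V_D^{\rm in}+I_D$, where

$$
I_D(y,y')=U_D(y,y')-U_D(y,o')-U_D(o,y')+U_D(o,o').
$$

By Lemma 5, $V_D^{\rm out}\to V^{\rm out}$, $V_D^{\rm in}\to V^{\rm in}$ and $I_D\to0$ in $C^2$. Fix $K$ larger than $1+\min\Theta$ and than the values of $V^{\rm in},V^{\rm out}$ on $\mathbb B$. Outside $\mathbb B$, set $V_D^{\rm in}=\min(V^{\rm in},K)$ and $V_D^{\rm out}=\min(V^{\rm out},K)$.

To a perturbed core between gaps of lengths $D_1,D_2$, assign the cost

$$
\tilde\Theta(\omega)=V_{D_1}^{\rm in}(\omega^{\rm in})+\ell(\omega)+P(\omega)+V_{D_2}^{\rm out}(\omega^{\rm out}).
$$

Fix small disjoint closed balls $\mathcal W_\pm$, called *wells*, around the two minimizers of Lemma 6. For small $P$ and large $D_1,D_2$, the function $\tilde\Theta$ is uniformly strongly convex on each well. Denote its minimizers there again by $\omega_\pm$, and call them *centers*. For a fixed $\gamma_0>0$,

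$$
\tilde\Theta(\omega)\ge\tilde\Theta(\omega_\sigma)+\gamma_0|\omega-\omega_\sigma|^2\ \text{ on }\mathcal W_\sigma,\qquad 
\tilde\Theta\ge\max_\sigma\tilde\Theta(\omega_\sigma)+\gamma_0\ \text{ elsewhere}. \tag{12}
$$

The second bound follows from Lemma 1(a), the choice of $K$, and the fact that $P$ is a small multiple of $1+\ell$ in absolute value.

As $D_1,D_2\to\infty$, the map from $P$ to the endpoints and cost difference of the centers converges in $C^1$ to the submersion of Lemma 6. The inverse function theorem gives a fixed $c_0>0$ with the following property. The four endpoints can be placed anywhere in closed balls of radius $c_0$ about their original positions. Independently, one can prescribe $\tilde\Theta(\omega_+)-\tilde\Theta(\omega_-)=2f$ for any $|f|\le c_0$. The required $P$ is small and continuous in $f$.

**Step 2: choosing the strongest coupling.** For a placement of the four endpoints, write

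$$
I_D(\omega_\sigma^{\rm out},\omega_{\sigma'}^{\rm in})=\text{const}+\alpha\sigma+\beta\sigma'-s\kappa\,\sigma\sigma',\qquad \sigma,\sigma'=\pm1, \tag{13}
$$

with $s=\pm1$ and $\kappa\ge0$. Choose the placement that maximizes $\kappa$, and use it for every core.

Every cross difference of $U_D$ that uses one point from each of the four balls has magnitude at most $4\kappa$. If two of its arguments lie in the same ball, inserting a point from the other ball splits it into two cross differences. Hence $|I_D|\le16\kappa$ on every product of an exit ball and an entry ball. In particular, $|\alpha|,|\beta|\le16\kappa$. Also $\kappa>0$, since otherwise $\nabla_yU_D$ would be locally independent of $y'$, contrary to Lemma 5(a). Finally, $\kappa\to0$ as $D\to\infty$.

Apply the interpolation inequality $\|\nabla I\|_\infty\le C\|I\|_\infty^{2/3}\|I\|_{C^3}^{1/3}$ on these products of balls. Since $\|I_D\|_{C^2}=o(1)$, we obtain

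$$
|\nabla I_D|\le C\kappa^{2/3}+o(1)\,\Delta \tag{14}
$$

at the endpoints of cores that lie within $\Delta$ of their centers. Once $D$ is chosen, take $D'\ge D$ so large that $\|I_{D'}\|_{C^2}\le\kappa^2$.

Choose $f$ at each core to cancel the terms $\alpha\sigma$ and $\beta\sigma'$ contributed by its adjacent $D$-gaps. At cores other than the first and last of an episode, add a common $h$ to $f$, with $|h|\le\kappa$ to be chosen below.

At the last core of episode $i$, add $\theta_i\kappa\psi$ to the cost. Here $\psi$ is a uniformly Lipschitz affine function of the middle state of that core, with $\psi(\omega_\pm)=\pm1$. This changes one reference sample by $O(\kappa)$, which proves (a). For large $D$, the second bound in (12) survives with $\gamma_0/2$.

**Step 3: reduction to the wells.** For cores $\omega_j$ lying in wells, define the energy

$$
\mathcal E=\sum_j\tilde\Theta_j(\omega_j)+\sum_jI_j(\omega_j^{\rm out},\omega_{j+1}^{\rm in})+\sum_i\theta_i\kappa\,\psi(\omega_{\text{last},i}),
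$$

where $I_j$ is $I_D$ or $I_{D'}$ according to the gap. Optimal gaps realize any such chain as a trajectory, at cost at most $\mathcal E+C$.

Conversely, take any trajectory. Give each core the sign $\sigma_j$ of its well, or the sign $+$ if it lies in neither. Replace each core of the latter kind by $\omega_+$. This lowers its own term by at least $\gamma_0/2$. By Lemma 5(b), it raises each adjacent gap remainder by at most $o(1)$. For large $D$, therefore, $J_T+C$ is at least the minimum of $\mathcal E$ over chains with the signs $(\sigma_j)$.

Call a $D$-gap a *wall* if $\sigma_j\sigma_{j+1}\ne s$. By (13), when all cores are centered, each wall costs $2\kappa$ more than a gap that is not a wall.

**Step 4: motion within the wells.** Fix the signs. Minimize $\mathcal E$ over any subset of the cores, with the others centered. Let $\Delta$ be the largest distance of a core from its center. Recentering that core cannot lower the energy, so (12) and (14) give

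$$
\gamma_0\Delta^2\le C\Delta\big(\kappa^{2/3}+o(1)\Delta\big).
$$

Thus $\Delta\le C\kappa^{2/3}$. Recentering any collection of cores then raises the energy by at most $\varepsilon:=C\kappa^{4/3}$ per core. Note that $\varepsilon=o(\kappa)$.

These corrections could still accumulate along a long episode, so they must be balanced exactly. Consider a wall-free run of $j$ gaps that starts with sign $\sigma$ and has centered end cores. Let $A_\sigma(j)\le0$ be its minimum energy minus its fully centered energy. Then $A_\sigma(1)=0$, and recentering one core gives

$$
A_\sigma(j+j')\le A_\sigma(j)+A_{s^j\sigma}(j')\le A_\sigma(j+j')+\varepsilon . \tag{15}
$$

If $s=1$, then $A_\sigma$ is subadditive and $A_\sigma-\varepsilon$ is superadditive. Hence $|A_\sigma(j)-je_\sigma|\le\varepsilon$ for some $e_\sigma\in[-\varepsilon,0]$. As a uniform limit of $A_\sigma(j)/j$, the number $e_\sigma$ is continuous in $h$. The intermediate value theorem gives $|h|\le\varepsilon$ with $e_++h=e_--h$.

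If $s=-1$, take $h=0$ and apply the same argument to even lengths. Removing the last or the first gap in (15) gives

$$A_\sigma(2j+1)=A_\sigma(2j)+O(\varepsilon)=A_{-\sigma}(2j)+O(\varepsilon),$$

so the two rates agree.

In both cases there is a single $\bar e=O(\varepsilon)$ such that a run of $j$ gaps, including its $h$-terms, contributes $j\bar e+O(\varepsilon)$, whatever its sign and length.

**Step 5: the cost of a wrong guess.** Start from the minimizer for given signs. Recenter the first and last core of each episode and the cores next to walls. This separates the chain into the runs of Step 4. If episode $i$ has $v_i$ walls, the minimum energy is therefore

$$
\text{const}+\sum_i\Big(\theta_i\kappa\,\sigma_{\text{last},i}+2\kappa v_i+O\big(\varepsilon(1+v_i)\big)\Big). \tag{16}
$$

The first term does not depend on $(\sigma_j)$, and the error bounds do not depend on $M$.

A wall-free choice with $\sigma_{\text{last},i}=-\theta_i$ makes the $i$th term at most $-\kappa+C\varepsilon$. When $\varepsilon/\kappa$ is small, every choice makes it at least $-\kappa-C\varepsilon$. Define $\hat\theta_i=-s^{M-1}\sigma_{\text{first},i}$. If $\hat\theta_i\ne\theta_i$, then either $v_i\ge1$ or $\sigma_{\text{last},i}=\theta_i$. In both cases the term is at least $\kappa-C\varepsilon$. Fix $D$ so large that $2C\varepsilon\le\kappa/4$. Step 3 now gives (11). ∎

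### D. The Horizon Law

**Theorem 3.** Let Assumption 1 hold and let $r>r_*$. There is $c>0$ such that $E_N(r)\ge c/N$ for all $N\ge1$. If Assumption 2 also holds, then $E_N(r)=\Theta(1/N)$.

*Proof.* Use Lemma 7 with independent uniform signs. Let $\Lambda$ be the length of an episode, and let $\Gamma$ be the time from the end of its first core to the sample carrying its sign. Choose the least $M\geq3$ with $\Gamma\ge16N$ and $\Lambda\le2\Gamma$. Then $\Lambda\le CN$. For large $T$, at least $T/(2\Lambda)$ episodes fit.

Call an episode *foreseen* if its sign sample has been read when the last input of its first core is chosen. Since $k+N_k$ is nondecreasing, each foreseen episode contributes at least $\Gamma^2/2$ to $\sum_kN_k$. The expected fraction of foreseen episodes is thus at most $4N\Lambda/\Gamma^2\le1/2$.

If episode $i$ is not foreseen, flipping $\theta_i$ changes neither that fact nor $\hat\theta_i$. Its guess is therefore wrong with conditional probability $1/2$. In expectation at least a quarter of all guesses are wrong, and (11) gives

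$$
\mathbb E(J_T-J_T^*)\ge\frac{\kappa T}{8\Lambda}-C .
$$

Some fixed choice of signs attains this bound, which proves $E_N(r)\ge c/N$.

Under Assumption 2, divide the task into blocks of length $N\ge2\nu$, and execute on each the best trajectory from the origin to the origin. By Lemma 2, the optimum of the whole task can be converted to this form by changing its first and last $\nu$ steps in each block. This costs at most $C$ per block. A final incomplete block does not affect (3), and resting at the origin covers $N<2\nu$. ∎

**Corollary 3.1.** Let Assumptions 1–2 hold. As $\epsilon\to0$, the least mean horizon with $E_N(r)\le\epsilon$ is $O(\log(1/\epsilon))$ for $r<r_*$ and $\Theta(1/\epsilon)$ for $r>r_*$. Moreover, the following are equivalent:

1. The plant is linear.
2. For every $r$, $E_N(r)$ decays exponentially in $N$.
3. For every $r$, $\liminf_{N\to\infty}N\,E_N(r)=0$.

*Proof.* Combine Theorems 1–3. ∎

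*Remark.* The bound is a worst-case statement. The references are finely tuned, and $c$ may be very small. Variation of the weights enters only through Lemma 6 and the adjustments it permits. The proof of Theorem 1 shows that ties exist even with constant weights.

## V. Case Studies and Discussion

### A. A Scalar Plant with Two Optimal Regimes

Consider $x_{k+1}=x_k+f(x_k)+u_k$, where $f(x)=\beta(1-\cos x)$ and $0<\beta<1$. It satisfies both assumptions with $\nu=2$, so Corollary 3.1 applies however small $\beta$ is.

Competing regimes can be seen directly. Take $Q_k=I$ and $z_k=(0,-r)$, and let $G'=f-r$. Since $|G''|\le\beta$,

$$
\ell_k\ge W(x_k)+\tfrac{1-\beta}{2}(x_{k+1}-x_k)^2+G(x_k)-G(x_{k+1}),\qquad W(x)=\tfrac12x^2+\tfrac12(f(x)-r)^2,
$$

with equality at equilibria. For $r<1/\beta$, the origin is the only minimizer of $W$. For $r>1/\beta$, the function $W$ is even and $W''(0)<0$, so two distinct equilibria attain the optimal average cost. Holding either one is equally cheap, while changing between them has a price. Section IV constructs this situation without any symmetry.

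### B. Early Termination

The metrics $\rho_k$ and $\tau_k$ of [1] are built from products of the Kalman filter's error transition matrices. Under Assumption 2, these products decay exponentially along every bounded trajectory [16], on both sides of $r_*$. Their decay therefore does not reveal the transition.

Suppose a stopping rule with tolerance $\delta$ uses a mean horizon of $O(\log(1/\delta))$. Above $r_*$, Theorem 3 gives it a worst-case excess cost of at least $c/\log(1/\delta)$ per step. This holds even if each horizon problem is solved globally, because the missing information lies beyond the horizon.

### C. Cart Pole

Take the sampled cart pole of [1] about its upright equilibrium, with the angle treated as a real number. Its update is an analytic, nonlinear flow map. It satisfies Assumption 1 for every sampling period that preserves controllability of the linearization. Its critical amplitude is therefore positive and finite, and the lower bound applies above it. Assumption 2 is not claimed for this plant.

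## VI. Conclusion

For smooth, invertible plants with the global controllability of Assumption 2 and slightly variable quadratic weights, one number separates two horizon laws. Below the first tie, logarithmic horizons suffice and the global optimum is computable in linear time. Above it, the required horizon is inversely proportional to the accuracy, for every controller. Every nonlinear plant in this class has both regimes. The rate at the critical amplitude, and the lower bound for exactly constant weights, remain open.
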